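# Log-Determinant Gradients of Convex Potential Flows: Θ(d^{3/5}) Hessian-Vector Products under Variance and Fisher Information Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex potential flow sends data in $\mathbb R^d$ to a standard Gaussian through the gradient of a convex function. Training solves a linear system in the Hessian at each data point, which takes at most $d$ Hessian-vector products. We determine how far this count can be lowered for a single flow block, in exact arithmetic, at a point drawn from the model.

Suppose the model's total variance and Fisher information have product at most $Rd^2$, with $R$ above an absolute constant. Consider the derivative of the log-determinant with respect to the quadratic coefficient of the potential. To estimate it within a factor of two with probability $3/4$, $\Theta(\min\{d,R^{1/5}d^{3/5}\})$ products are necessary and sufficient in the worst case. The lower bound covers every adaptive randomized algorithm that sees only the point and Hessian-vector products there. Its proof plants a Wishart spectrum in the Jacobian of an optimal transport map at most points.

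For bounded $R$ and a fixed small residual tolerance, we also show that the worst-case iteration count of plain conjugate gradient is $d^{3/5}$ in density estimation and $d^{1/2}$ in variational inference, up to logarithms. Both rates are attained by models with i.i.d. coordinates.

## 1 Introduction

Convex Potential Flows (CP-Flows; Huang et al., 2021) gain universality and transport optimality by giving up a structured Jacobian. Their Jacobian is the Hessian $H$ of a convex potential, and the gradient of $\log\det H$ is estimated with the conjugate gradient method (CG). The guarantees given for this step are termination after $d$ iterations and a convergence rate that depends on an unspecified condition number.

This raises the question: "how many Hessian-vector products does the gradient really cost?" The matrix $H$ is tied to the model density by the change-of-variable formula, so it need not be a worst-case matrix. One dimension shows what to expect. There, $H$ is large where the density is squeezed, and squeezing costs Fisher information. It is small in a valley between two modes, and a long valley costs variance.

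If both costs are $O(1)$ per coordinate, then $\operatorname{tr}H^2$ and $\operatorname{tr}H^{-1}$ are $O(d)$ at a typical sample from the model. The spectrum $\lambda_i=i^2/d$, $i\le m$, is hard for $m$-step iterative methods, and it meets these two constraints as long as $m\lesssim d^{3/5}$. We prove that $3/5$ is the correct exponent for algorithms that use only Hessian-vector products at the sampled point.

The upper bound combines known tools from optimal transport and numerical analysis. The main work is the lower bound. A hard matrix cannot simply be used as a quadratic potential, because Gaussian models with the same variance and Fisher information bounds need only $O(d^{2/5})$ products. Instead we build a transport map whose nearly singular directions change with the point while their eigenvalues stay exactly as prescribed.

## 2 Background: Convex Potential Flows and Query Complexity

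A *potential* is a $C^2$ function $F:\mathbb R^d\to\mathbb R$ whose Hessian $H$ is everywhere positive definite and whose gradient is onto. With $\gamma$ the standard Gaussian density, its model density is
$$p_F(x)=\gamma(\nabla F(x))\det H(x).$$
The map $\nabla F$ is the Brenier map from $p_F$ to $\gamma$ (Brenier, 1991).

**Gradient estimation.** Huang et al. use the Hutchinson (1989) identity
$$\partial_\theta\log\det H=\mathbb E_v[v^\top H^{-1}(\partial_\theta H)v]$$
with a random sign vector $v$, and compute $H^{-1}v$ by CG. For a positive definite $A$, let $z_k$ be the CG iterates for $Az=v$, started at zero. Their stopping rule gives the iteration count
$$N_\tau(A,v)=\min\{k:\|Az_k-v\|_\infty<\tau\}.$$
In density estimation, $A=H(x)$. In variational inference the network represents the convex conjugate $F^*$, so $A=H(x)^{-1}$.

**Variance and Fisher information.** For a density $p$ and $X\sim p$, put
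$$V=\mathbb E\|X-\mathbb EX\|^2,\qquad J=4\int\|\nabla\sqrt p\|^2,\qquad \rho(p)=\frac{JV}{d^2}.$$
The Cramér–Rao inequality gives $\rho\ge1$. The ratio is unchanged by translations, rotations and dilations. For i.i.d. coordinates it does not depend on $d$.

The closest lower bounds concern arbitrary matrices. Braverman et al. (2020) show that locating the smallest eigenvalue of an $m\times m$ Wishart matrix takes $\Omega(m)$ products. Chewi et al. (2023) extend this to the trace of the inverse. Dereziński et al. (2026) prove lower bounds for linear systems in terms of the condition number. We use the Wishart argument of the first two papers. Our contribution is to determine how much of that hardness can occur at a typical point of a Brenier map.

## 3 Conjugate Gradient on Brenier Hessians

### 3.1 Spectral constraints

The first inequality below is due to Kolesnikov (2013), and the second is Gaussian integration by parts. Appendix A proves all statements of this section.

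**Lemma 1.** *If $X\sim p_F$ and $J,V<\infty$, then $\mathbb E\operatorname{tr}H(X)^2\le J$ and $\mathbb E\operatorname{tr}H(X)^{-1}\le\sqrt{dV}$.*

### 3.2 Sublinear iteration counts

For bounded $\rho$, Lemma 1 bounds the typical condition number by $O(d^{3/2})$, which gives about $d^{3/4}$ iterations. CG does better, because few eigenvalues can be large.

**Theorem 1 (Upper bounds).** *Let $v$ be a sign vector, $0<\tau\le1$ and $\ell=\log(4d^2/\tau)$.*

*(a) If $X\sim p_F$ and $\rho(p_F)\le R$, then $\mathbb E N_\tau(H(X),v)\le4R^{1/5}d^{3/5}\ell^{4/5}$.*

*(b) Under the same assumptions, $\mathbb E N_\tau(H(X)^{-1},v)\le4R^{1/6}d^{1/2}\ell^{2/3}$.*

*(c) Let $X$ instead have any density $\mu$ with $\rho(\mu)\le R$. Suppose $H$ and $H^{-1}$ are bounded, and the population negative log-likelihood is stationary at $F$ within the family $(1+t)F+\alpha\|x\|^2/2+b^\top x$. Then $\mathbb E N_\tau(H(X),v)\le4R^{1/6}d^{2/3}\ell^{2/3}$.*

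Part (c) does not assume that the model fits the data. All three directions $t,\alpha,b$ are trainable in the parameterization of Huang et al.

### 3.3 Connection to other estimators

**Lanczos and randomized truncation.** Stochastic Lanczos quadrature, randomly truncated power series (Chen et al., 2019) and randomly truncated CG (Potapczynski et al., 2021) all access the matrix only through products. The following model includes them.

**A common query model.** An algorithm receives $d$, $R$ and a point $X\sim p_F$. It may adaptively request products $H(X)v$, and it may use randomness and unlimited computation. Its target is a single coordinate of the gradient, the derivative with respect to the coefficient of $\|x\|^2/2$:
$$g=\partial_\alpha\log\det(H(X)+\alpha I)\big|_{\alpha=0}=\operatorname{tr}H(X)^{-1}.$$
Let $Q(d,R)$ be the least number of products with which some algorithm outputs $\hat g\in[g/2,2g]$ with probability at least $3/4$, for every potential with $\rho(p_F)\le R$. The probability is over both $X$ and the algorithm.

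## 4 Theoretical Limits

We show that (1) no algorithm in this model improves on the exponent $3/5$, and that (2) whitening the data does not improve it for CG. The proofs are in Appendices B, C and D.

The first step towards (1) is a converse to Lemma 1 for the spectra that matter. Call $\lambda_1,\dots,\lambda_m$ *$K$-admissible* if $i^2/(Kd)\le\lambda_i\le Ki^2/d$ for every $i$.

**Theorem 2 (Planting).** *There are an absolute constant $C_0$ and, for each $K\ge1$, a constant $C_K$ with the following property. Let $d\ge C_K$ and $1\le m\le d/2$. There is a random positive diagonal matrix $\Delta$ of size $d-m$, with $\operatorname{tr}\Delta^{-1}\le C_0d$ and with law depending only on $(d,m,K)$, such that every $K$-admissible $\lambda$ has a smooth strongly convex potential $F$ satisfying the following for $X\sim p_F$.*

1. *$\mathbb E\|X\|^2\le C_Kd$ and $J\le C_K(d+m^5/d^2)$.*
2. *Conditionally on an event of probability at least $0.9$, the eigenvalues of $H(X)$ are distributed as those of $\operatorname{diag}(\lambda)\oplus\Delta$.*

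Each prescribed eigenvalue is planted exactly once, and the remaining eigenvalues carry no information about $\lambda$. This lets us simulate the flow's oracle with products against a hidden Wishart matrix.

**Theorem 3 (Optimality).** *There are absolute constants $c,C,R_0>0$ such that, for all $d\ge1$ and $R\ge R_0$,*
$$c\min\{d,R^{1/5}d^{3/5}\}\le Q(d,R)\le C\min\{d,R^{1/5}d^{3/5}\}.$$

The bound $O(R^{1/5}d^{3/5})$ is attained by CG with a constant number of sign vectors. Randomized truncation can lower the cost only by raising the variance.

**Corollary 1.** *Let $R\ge R_0$. Suppose an algorithm in the query model has the following guarantees whenever $\rho(p_F)\le R$: given $X$, its bias is at most $g/4$ in absolute value and its variance is at most $\sigma^2g^2$; and it uses at most $T$ products on average. Then $(1+\sigma^2)T\ge c'\min\{d,R^{1/5}d^{3/5}\}$ for an absolute constant $c'>0$.*

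The models in Theorem 2 are not whitened. For CG itself, hard models can have i.i.d. coordinates.

**Theorem 4 (Independent coordinates).** *For each sufficiently large $d$ there are potentials $F_1,F_2$ whose models have i.i.d. coordinates of unit variance, with $\rho$ bounded by an absolute constant, and which satisfy the following. For $X_i\sim p_{F_i}$, each of the bounds*
$$N_\tau(\nabla^2F_1(X_1),v)\ge\frac{d^{3/5}}{(\log d)^{4/5}},\qquad N_\tau(\nabla^2F_2(X_2)^{-1},v)\ge\frac{d^{1/2}}{(\log d)^{2/3}}$$
*holds with probability at least $1-1/d$, simultaneously for all sign vectors $v$ and all $0<\tau\le1/10$.*

**N.B.** Theorem 3 does not cover algorithms that also use $\nabla F(X)$, queries at other points, or the network weights. The hard potentials are not claimed to be finite input convex networks. Theorem 4 concerns CG without preconditioning. We do not prove that Theorem 1(c) is sharp.

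## 5 Conclusion

When variance and Fisher information are bounded per coordinate, the guarantee of $d$ Hessian-vector products for a CP-Flow block improves to about $d^{3/5}$ at samples from the model. No estimator limited to the point and products there can lower this exponent, even for one coordinate of the gradient. A faster method must use more information or stronger assumptions. Whether a preconditioner learned across data points can beat the bound remains open.

## A Upper Bound Proofs

**Notation.** $Z$ is standard Gaussian. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_K$ hides a constant depending only on $K$.

*Proof of Lemma 1.* We compare translates of the change-of-variable formula. Let $f_\pm,H_\pm,p_\pm$ denote $\nabla F,H,p_F$ evaluated at $x\pm te_i$, and let $\bar f=(f_++f_-)/2$. The parallelogram identity and concavity of $\log\det$ give
$$\sqrt{p_+p_-}\;e^{\|f_+-f_-\|^2/8}\le\gamma(\bar f)\det\frac{H_++H_-}{2}.$$
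The map $\bar f$ is injective, so the right side has integral at most one. Since $e^y\ge1+y$,
$$\frac18\int\sqrt{p_+p_-}\,\|f_+-f_-\|^2\le1-\int\sqrt{p_+p_-}=\frac12\int(\sqrt{p_+}-\sqrt{p_-})^2\le2t^2\int(\partial_i\sqrt{p_F})^2.$$
Divide by $t^2$ and let $t\to0$. Fatou's lemma gives $\mathbb E\|H(X)e_i\|^2\le4\int(\partial_i\sqrt{p_F})^2$. Summing over $i$ proves the first inequality.

For the second, write $X=u(Z)$ with $u=(\nabla F)^{-1}$. Then $\operatorname{div}u(Z)=\operatorname{tr}H(X)^{-1}\ge0$. For a smooth compactly supported cutoff $0\le\chi\le1$,
$$\mathbb E[\chi\operatorname{div}u]=\mathbb E\langle u-\mathbb EX,\chi Z-\nabla\chi\rangle\le\sqrt V(\sqrt d+\|\nabla\chi\|_\infty).$$
Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. ∎

The next lemma uses the classical removal of outlying eigenvalues (Axelsson and Lindskog, 1986). Spielman and Woo (2009) use the same argument with $r=1$.

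**Lemma 2.** *Let $A$ be positive definite, $r\in\{1,2\}$, $\omega_r=\operatorname{tr}A^r/\lambda_{\min}(A)^r$ and $0<\varepsilon\le1/2$. CG reaches relative error $\varepsilon$ in the $A$-norm within*
$$4\,\omega_r^{1/(2r+1)}\log(2/\varepsilon)^{2r/(2r+1)}$$
*iterations. For $v,\tau,\ell$ as in Theorem 1, $N_\tau(A,v)\le4\,\omega_r^{1/(2r+1)}\ell^{2r/(2r+1)}$.*

*Proof.* Put $k=\lceil\omega_r^{1/(2r+1)}\log(2/\varepsilon)^{2r/(2r+1)}\rceil$. It suffices to show that $2k$ iterations are enough, and we may assume $k<d$.

All but the $k$ largest eigenvalues lie in $[\lambda_{\min},\kappa\lambda_{\min}]$, where $\kappa=(\omega_r/k)^{1/r}$. Take the degree-$k$ Chebyshev polynomial for this interval, normalized to equal one at zero. Multiply it by $1-x/\lambda$ for each of the $k$ largest eigenvalues $\lambda$. These factors lie in $[0,1]$ at every remaining eigenvalue. The product is therefore at most $2e^{-2k/\sqrt\kappa}\le\varepsilon$ in absolute value on the spectrum. Optimality of CG among such polynomials proves the first claim.

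The second claim follows from $N_\tau\le d$ if $\omega_r>d^{2r+1}$. Otherwise $A$ has condition number at most $\omega_r^{1/r}\le d^3$. Relative error $\varepsilon$ then gives a Euclidean residual of at most $\varepsilon d^{3/2}\|v\|=\varepsilon d^2$. Take $\varepsilon=\tau/(2d^2)$. ∎

*Proof of Theorem 1.* We have
$$\omega_2(H)\le\operatorname{tr}H^2\,(\operatorname{tr}H^{-1})^2,\qquad\omega_1(H^{-1})\le(\operatorname{tr}H^2)^{1/2}\operatorname{tr}H^{-1}.$$
Hölder's inequality and Lemma 1 give $\mathbb E\,\omega_2(H)^{1/5}\le(dJV)^{1/5}$ and $\mathbb E\,\omega_1(H^{-1})^{1/3}\le(dJV)^{1/6}$. Lemma 2 proves (a) and (b).

In (c), the loss is $\mathbb E[\|\nabla F\|^2/2-\log\det H]$ up to a constant. Differentiating in $t$, $b$ and $\alpha$ gives
$$\mathbb E\|\nabla F\|^2=d,\qquad\mathbb E\nabla F=0,\qquad\mathbb E\operatorname{tr}H^{-1}=\mathbb E\langle X,\nabla F\rangle.$$
Hence $\mathbb E\operatorname{tr}H^{-1}\le\sqrt{dV}$, where $V$ and $J$ now refer to $\mu$. Integration by parts gives $\mathbb E\operatorname{tr}H=-\mathbb E\langle\nabla\log\mu,\nabla F\rangle\le\sqrt{dJ}$. Since $\omega_1(H)\le\operatorname{tr}H\operatorname{tr}H^{-1}$, we obtain $\mathbb E\,\omega_1(H)^{1/3}\le(d^2JV)^{1/6}$. Apply Lemma 2. ∎

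*Proof of the upper bound in Theorem 3.* Reading the whole matrix takes $d$ products. For the other bound, Markov's inequality and Lemma 1 give $\omega_2(H)\le16^3Rd^3$ with probability at least $7/8$. On this event, $O(R^{1/5}d^{3/5})$ iterations reach relative error $1/2$. Then
$$v^\top z_k=v^\top H^{-1}v-\|z_k-H^{-1}v\|_H^2\in\left[\tfrac34,1\right]\cdot v^\top H^{-1}v.$$
For a random sign vector, $v^\top H^{-1}v$ has mean $g$ and variance at most $2g^2$. The average of 144 independent copies lies in $[2g/3,4g/3]$ with probability at least $7/8$. The corresponding average of $v^\top z_k$ is the required estimate. ∎

For a Gaussian model, $\omega_2(H)\le\operatorname{tr}H^2\operatorname{tr}H^{-2}=JV$. The same proof then gives the bound $O(R^{1/5}d^{2/5})$ quoted in the introduction.

## B Planting Proof

We construct the conjugate $\psi=F^*$. Suppose $\psi$ is smooth and $S=\nabla^2\psi$ is bounded and uniformly positive definite. Then $F$ is a smooth strongly convex potential, and
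$$X=\nabla\psi(Z)\sim p_F,\qquad H(X)=S(Z)^{-1},\qquad J=\mathbb E\big\|S^{-1}(Z+\nabla\log\det S)\big\|^2.\tag{1}$$
The last formula follows by differentiating $p_F(\nabla\psi(z))=\gamma(z)/\det S(z)$. If $\psi$ is a sum over disjoint groups of coordinates, both $\mathbb E\|X\|^2$ and $J$ add over the groups.

We first build a convex function whose Hessian usually selects exactly one coordinate.

**Lemma 3 (Selector).** *For $n\ge2$ and $0<\eta\le1/25$ there are a smooth convex function $\Theta$ on $\mathbb R^n$ and an open set $\mathcal G$ with the following properties.*

1. *Everywhere, $|\partial_j\Theta|\le1$, $|\partial_{jk}\Theta|\lesssim\eta^{-1}$ and $|\partial_{jkl}\Theta|\lesssim\eta^{-2}$. A second or third partial derivative vanishes at $u$ if one of its indices $j$ has $|u_j|\ge2$.*
2. *Near each $u\in\mathcal G$, the Hessian equals $e_je_j^\top$ for a single $j$ with $|u_j|<1/2$.*
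3. *If $0<w\le1$ and $\Lambda=nw\ge1$, then $\mathbb P(Z/w\notin\mathcal G)\le e^{-\Lambda/8}+4\eta\Lambda^2$.*

*Proof.* Fix a smooth even convex function $q$ with $q''=1$ on $[-\frac12,\frac12]$ and $q(t)=|t|$ for $|t|\ge2$. It can be obtained by convolving $|t|/2$ with an even bump of integral two. Put $q_\eta(t)=\eta q(t/\eta)$ and $\beta=q-q_\eta$.

Let $\xi_1,\dots,\xi_n$ be independent, with a fixed smooth even density supported in $[-1,1]$. Define
$$\Theta(u)=\mathbb E\max_j\Big[q(u_j)+\sum_{l\ne j}q_\eta(u_l)+\eta\xi_j\Big]=\sum_lq_\eta(u_l)+M(\beta(u_1),\dots,\beta(u_n)),$$
where $M(y)=\mathbb E\max_j(y_j+\eta\xi_j)$. The first expression shows that $\Theta$ is convex and 1-Lipschitz in each coordinate.

The first partial derivatives of $M$ lie in $[0,1]$. Placing further derivatives on the smoothing kernel bounds its partials of order $k\le3$ by $O(\eta^{1-k})$, independently of $n$. The $k$-th derivatives of $\beta$ and $q_\eta$ obey the same bound. For $|t|\ge2$, $\beta$ vanishes and $q_\eta(t)=|t|$. The chain rule now proves property 1.

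Let $r_1\le r_2$ be the two smallest values of $|u_j|$, and set
$$\mathcal G=\{2\eta<r_1,\quad r_1+5\eta<\min(r_2,\tfrac12)\}.$$
On $[2\eta,\infty)$ we have $\beta'=q'-1\le0$, and on $[2\eta,\frac12]$ we have $\beta'\le-\frac12$. So if $u\in\mathcal G$ and $|u_j|=r_1$, then $\beta(u_j)$ exceeds every other $\beta(u_l)$ by more than $2\eta$. The index $j$ attains the maximum for every $\xi$. Near $u$ we therefore have $\Theta=q(u_j)+\sum_{l\ne j}|u_l|$, which proves property 2.

The density of $|Z_j|/w$ is at most $w$ everywhere and at least $w/2$ on $[0,\frac14]$. Hence
$$\mathbb P(r_1>\tfrac14)\le e^{-\Lambda/8},\qquad\mathbb P(r_1\le2\eta)\le2\eta\Lambda,\qquad\mathbb P(r_1\le\tfrac14,\ r_2\le r_1+5\eta)\le\tfrac54\eta\Lambda^2.$$
These three events cover the complement of $\mathcal G$. ∎

*Proof of Theorem 2.* Each small eigenvalue gets its own group of coordinates and its own selector. Each remaining eigenvalue gets one Gaussian coordinate.

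**Parameters.** For an absolute constant $B\ge3$, put
$$w_i=\frac{16B\,i^{2.9}}d,\qquad n_i=\Big\lceil\frac{B\,i^{0.01}}{w_i}\Big\rceil,\qquad\eta_i=B^{-3}i^{-1.1},\qquad\bar\lambda_i=\frac{Ki^2}d.$$
Call $i\le m$ *small* if $w_i\le1$. Small indices satisfy $i\le d^{1/2.9}$, so $\bar\lambda_i\le1$ once $d\ge C_K$. They also satisfy
$$Bi^{0.01}\le n_iw_i\le2Bi^{0.01},\qquad n_i\le\tfrac d8\,i^{-2.89},\qquad\sum_{i\text{ small}}n_i\le\tfrac d4.$$
By Lemma 3, the selector with parameters $(n_i,\eta_i,w_i)$ fails with probability
$$\delta_i\le e^{-Bi^{0.01}/8}+16B^{-1}i^{-1.08}.$$
Fix $B$ so large that the right side sums to at most $1/20$ over all $i\ge1$. Then $\delta_i\lesssim i^{-1.08}$.

**One small eigenvalue.** Fix a small $i$ and drop its subscript. Let $h$ be $\bar\lambda$ plus the convolution of $\min\{1,(|t|-3w)_+^{2/3}\}$ with a smooth even probability density supported in $[-w,w]$. Then $h=\bar\lambda$ on $[-2w,2w]$, and
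$$\bar\lambda+\min\{1,(|t|-4w)_+^{2/3}\}\le h(t)\le2,\qquad\int(h')^2\le\tfrac83.$$
Let $G''=1/h$ with $G'(0)=0$. The lower bound on $h$ gives
$$|G'(t)|\le4w/\bar\lambda+3+|t|,\qquad\mathbb E[1/h(Z_1)]\le4w/\bar\lambda+4.\tag{2}$$
On this group of $n$ coordinates define
$$\psi_i(z)=\sum_{j=1}^nG(z_j)+\kappa w^2\,\Theta(z/w),\qquad\kappa=\frac1\lambda-\frac1{\bar\lambda}\in\Big[0,\frac{Kd}{i^2}\Big].$$
Its Hessian
$$S=\operatorname{diag}(1/h(z_j))+\kappa\nabla^2\Theta(z/w)$$
is bounded and uniformly positive definite. If $z/w\in\mathcal G$, then $S^{-1}$ is diagonal. The selected entry is exactly $\lambda$, and the other entries are $h(z_j)$. Neither $h$, nor $\mathcal G$, nor the selected index depends on $\lambda$.

**Its second moment.** Both $w/\bar\lambda$ and $\kappa w$ are $\lesssim_Ki^{0.9}$. By (2) and Lemma 3,
$$\mathbb E\|\nabla\psi_i(Z)\|^2\lesssim_Kn\,i^{1.8}\lesssim d\,i^{-1.09}.\tag{3}$$

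**Its Fisher information.** Let $\mathcal A=\{j:|z_j|<2w\}$ and $s=S^{-1}(z+\nabla\log\det S)$. By property 1 of Lemma 3, $S$ is block diagonal with respect to $\mathcal A$ and its complement, and it is diagonal on the complement. For $j\notin\mathcal A$, the same property gives $s_j=z_jh(z_j)-h'(z_j)$. These coordinates contribute $O(n)$ to $\mathbb E\|s\|^2$.

For $j\in\mathcal A$, $h$ is constant near $z_j$, so $\partial_jS=(\kappa/w)\,\partial_j\nabla^2\Theta(z/w)$. This matrix is supported on $\mathcal A\times\mathcal A$ and vanishes when $z/w\in\mathcal G$. The $\mathcal A$-block of $S^{-1}$ has norm at most $\bar\lambda$, and $\kappa\bar\lambda\le K^2$. Therefore
$$|\partial_j\log\det S|=|\operatorname{tr}(S^{-1}\partial_jS)|\lesssim_K\frac{|\mathcal A|^2}{w\eta^2}\mathbf 1\{z/w\notin\mathcal G\}.$$
By (1), the Fisher information $J_i$ of this group satisfies
$$J_i\lesssim_Kn+\Big(\frac{\bar\lambda}w\Big)^2\eta^{-4}\,\mathbb E\big[|\mathcal A|^5\mathbf 1\{Z/w\notin\mathcal G\}\big].$$
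The variable $|\mathcal A|$ is binomial with mean at most $2nw$, and $nw\ge1$. Thus $\mathbb E|\mathcal A|^{100}\lesssim(nw)^{100}$. Hölder's inequality bounds the last expectation by a constant times $i^{0.05}\delta_i^{0.95}\lesssim i^{-0.9}$. We conclude that
$$J_i\lesssim_Kn_i+i^{-1.8}\,i^{4.4}\,i^{-0.9}=n_i+i^{1.7}.\tag{4}$$

**Assembly.** Summed over small $i$, the bounds (3) and (4) are both $\lesssim_Kd$. For (4) this uses $\sum_{i\le d^{1/2.9}}i^{1.7}\lesssim d^{2.7/2.9}$.

For every other $i\le m$, add one coordinate with conjugate potential $z^2/(2\lambda_i)$. It has Hessian eigenvalue $\lambda_i$, second moment $\lambda_i^{-2}$ and Fisher information $\lambda_i^2$. These indices satisfy $i\gtrsim d^{1/2.9}$, so over them
$$\sum\lambda_i^{-2}\lesssim_Kd^{2-3/2.9}\le d,\qquad\sum\lambda_i^2\le K^2m^5/d^2.$$
At most $3d/4$ coordinates have been used. Give each remaining one the potential $z^2/2$, and let $\psi$ be the sum of all the pieces. This proves assertion 1.

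Let $Y$ be the sum of $1/h_i(Z_j)$ over all coordinates of all small groups. By (2) and $K\ge1$,
$$\mathbb EY\lesssim\sum_in_i\,i^{0.9}\lesssim d,$$
with a constant independent of $K$. Consider the event that every selector succeeds and $Y\le20\,\mathbb EY$. It has probability at least $0.9$ and does not depend on $\lambda$.

On this event, let $\Delta$ list the unselected entries $h_i(Z_j)$ and the ones from the padding coordinates. Its conditional law does not depend on $\lambda$, and $\operatorname{tr}\Delta^{-1}\le Y+d\le C_0d$. This proves assertion 2. ∎

## C Optimality Proof

Let $W_m=\Gamma\Gamma^\top$, where $\Gamma$ is an $m\times m$ standard Gaussian matrix with singular values $s_1\le\dots\le s_m$. We use three published facts.

- **(W1)** There are absolute constants $c,C>0$ such that, for $t>1$ and $1\le i\le m$, $\mathbb P(s_i\le i/(t\sqrt m))\le(C/t)^{i^2}$ (Szarek, 1991) and $\mathbb P(s_i>Cti/\sqrt m)\le e^{-cti}$ (Wei, 2017).
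- **(W2)** The variable $m\lambda_{\min}(W_m)$ converges in distribution to a law with a positive density on $(0,\infty)$ (Edelman, 1988).
- **(W3)** Suppose an algorithm makes $k<m$ adaptive products with $W_m$. There is a matrix $\widetilde W$ distributed as $W_{m-k}$, independent of the algorithm's randomness, queries and answers, with $\lambda_{\min}(W_m)\le\lambda_{\min}(\widetilde W)$ (Braverman et al., 2020). It is the Schur complement of the queried block.

*Proof of the lower bound in Theorem 3.*

**Constants.** Put $A=(m/d)W_m$. By (W1) and a union bound, the ordered spectrum of $A$ is $K$-admissible with probability tending to one as $K\to\infty$, uniformly in $m$ and $d$.

Choose $K_0$ for which this probability is at least $3/4$, and put $t=4K_0+2C_0$. By (W2), there is $c_0\in(0,1)$ such that
$$\mathbb P\big(n\lambda_{\min}(W_n)<1/(4t)\big)\ge c_0$$
for all large $n$. Now choose $K$ so that $K$-admissibility fails with probability at most $c_0/8$. This order of choices is possible because $C_0$ does not depend on $K$. Set
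$$R_0=2C_K^2,\qquad m=\big\lfloor\min\{d/2,(Rd^3/R_0)^{1/5}\}\big\rfloor.$$
Assume for now that $d$ exceeds a large absolute constant. For $R\ge R_0$, the potentials of Theorem 2 satisfy $\rho\le C_K^2(1+m^5/d^3)\le R$.

**Simulation.** Suppose an algorithm achieves the guarantee defining $Q(d,R)$ with $T$ products. Fix a symmetric $m\times m$ matrix $A$ with $K$-admissible spectrum, and let $F$ be the potential that Theorem 2 assigns to this spectrum.

Apply the algorithm to $x\mapsto F(U^\top(x-b))$, where $U$ is Haar orthogonal and $b\sim N(0,s^2I)$ is independent. This potential has the same $\rho$. The algorithm sees the point $UX+b$ and products with $UH(X)U^\top$.

Showing it $b$ in place of $UX+b$ changes the joint law by at most $\mathbb E\|X\|/s$ in total variation. For $s=100\sqrt{C_Kd}$ this is at most $0.01$. Conditionally on the event in Theorem 2, the failure probability is then at most $0.26/0.9<0.3$.

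Under this conditioning, the queried matrix has the law of $U(A\oplus\Delta)U^\top$. We can sample $U$, $b$ and $\Delta$ without knowing $A$, and answer each query with one product against $A$. With probability at least $0.7$, the simulated output satisfies
$$\tfrac12\operatorname{tr}A^{-1}\le\hat g\le2\operatorname{tr}A^{-1}+2C_0d.\tag{5}$$
Take the median of $r$ independent simulations, where $r$ is an odd constant with $e^{-0.08r}\le c_0/8$. By Hoeffding's inequality, the median violates (5) with probability at most $c_0/8$ for each admissible $A$. For the random matrix $A=(m/d)W_m$, it violates (5) with probability at most $c_0/4$.

**Contradiction.** Let $\hat g$ now be this median, and suppose $rT\le m/2$. A $K_0$-admissible spectrum has $\operatorname{tr}A^{-1}\le2K_0d$. Hence
$$\mathbb P(\hat g\le td)\ge\tfrac34-\tfrac{c_0}4\ge\tfrac12.$$
Apply (W3), with $n=m-rT\ge m/2$. The event $n\lambda_{\min}(\widetilde W)<1/(4t)$ is independent of $\hat g$ and has probability at least $c_0$. On it,
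$$\operatorname{tr}A^{-1}\ge\frac d{m\lambda_{\min}(\widetilde W)}>2td.$$
So the left inequality of (5) fails with probability at least $c_0/2$, a contradiction. Therefore $T>m/(2r)$, which is the claimed bound.

For bounded $d$ it suffices to show $Q\ge1$. Consider $\|x-b\|^2/2$ and $5\|x-b\|^2$, with $b$ Gaussian of large variance. Their sample points have nearly the same law, while their sets of acceptable outputs are disjoint. At least one product is needed. ∎

*Proof of Corollary 1.* Average $n=\lceil128(1+\sigma^2)\rceil$ independent runs at the same point. By Chebyshev's inequality, the average lies in $[g/2,3g/2]$ with probability at least $7/8$. Abort if the runs would use more than $8nT$ products, which happens with probability at most $1/8$. Thus $Q(d,R)\le8nT$. ∎

## D Independent Coordinates Proof

*Proof of Theorem 4.* We adapt the classical Chebyshev lower bound for Krylov methods (Nemirovski and Yudin, 1983) to i.i.d. eigenvalues. Put $L=\log d$. The parameters for $F_1$ and $F_2$ are
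$$\text{Case 1: }\ D=\lfloor d^{3/5}L^{-4/5}\rfloor,\ a=L/d;\qquad\text{Case 2: }\ D=\lfloor d^{1/2}L^{-2/3}\rfloor,\ a=L/\sqrt d.$$
In both cases let $b=D^2a$ and $\varepsilon=14DL/d$, so that $\varepsilon\to0$. Define
$$\lambda(\theta)=\frac{a+b}2-\frac{b-a}2\cos\theta.$$
For $\theta$ uniform on $[0,\pi]$, let $\nu$ be the density of $\lambda(\theta)$ in Case 1 and of $1/\lambda(\theta)$ in Case 2. For large $d$, its support $[u_0,u_1]$ satisfies $u_0\le1$ and $u_1\ge2$.

**The coordinate law.** Consider the density
$$\zeta(u)=(1-\varepsilon)\tfrac32\sqrt{u-u_0}\,\mathbf 1_{[u_0,u_0+1]}(u)+\varepsilon\nu(u),$$
and let $\bar\zeta(u)=\int_u^{u_1}\zeta$. For a scalar standard Gaussian $Z$, define $h$ by $\bar\zeta(h(z))=\mathbb P(|Z|>|z|)$. Then $h(Z)$ has density $\zeta$. The function $h$ is even and Lipschitz, since $\zeta$ is bounded below on its support.

Let $G''=1/h$ with $G'(0)=0$, and let $F$ be the conjugate of $\sum_jG(z_j)$. Its model has i.i.d. coordinates $G'(Z_j)$, and $H(X)=\operatorname{diag}(h(Z_j))$.

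**Variance.** The integral $\int u^{-1}\nu(u)\,du$ equals $1/(Da)$ in Case 1 and is at most $b$ in Case 2. In both cases it follows that $\mathbb E[1/h(Z)]\le17$, and so $\int_0^11/h\lesssim1$. Moreover,
$$\mathbb P(h(Z)\le\tfrac12)\le2^{-3/2}+\varepsilon<\mathbb P(|Z|\le1),$$
so $h(z)\ge1/2$ for $|z|\ge1$. Thus $|G'(z)|\lesssim1+|z|$, and each coordinate has variance $O(1)$.

**Fisher information.** Formula (1) remains valid for Lipschitz $h$. With Gaussian integration by parts, it shows that one coordinate has Fisher information
$$\mathbb E(Zh-h')^2=\mathbb Eh^2+\mathbb E(h')^2.$$
We have $|h'(z)|=2\gamma(z)/\zeta(h(z))$. Standard Gaussian tail bounds give $\gamma(z)^2\lesssim y^2\log(e/y)$ for $y=\mathbb P(|Z|>|z|)$. Since $\int_{u_0}^{u_0+1}1/\zeta\lesssim1$, we obtain
$$\mathbb Eh^2+\mathbb E(h')^2\lesssim1+\varepsilon\int u^2\nu(u)\,du+\int_{u_0+1}^{u_1}\frac{\bar\zeta(u)^2\log(e/\bar\zeta(u))}{\varepsilon\nu(u)}\,du.\tag{6}$$
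The function $y^2\log(e/y)$ increases on $(0,1]$, so upper bounds on $\bar\zeta$ can be substituted into the last integral.

- In Case 1, $\bar\zeta\le\varepsilon$ and $\nu\gtrsim1/b$ on the range of that integral. The right side of (6) is $\lesssim1+\varepsilon Lb^2\lesssim1+D^5L^4/d^3\lesssim1$.
- In Case 2, the arcsine density gives $\nu(u)\gtrsim b^{-1/2}u^{-3/2}$ and $\int_u^{u_1}\nu\le(bu)^{-1/2}$. On the range of the last integral we get $\bar\zeta(u)\le\varepsilon(bu)^{-1/2}$, and this upper bound lies in $[1/d,1]$. The right side of (6) is $\lesssim1+\varepsilon Lb^{-1/2}a^{-3/2}\lesssim1+L^2/(da^2)\lesssim1$.

Hence $\rho(p_F)\lesssim1$ in both cases.

**The residual.** Let $A=H(X)$ in Case 1 and $A=H(X)^{-1}$ in Case 2. Independently, each diagonal entry of $A$ is a sample of $\lambda(\theta)$ with probability $\varepsilon$. Divide $[0,\pi]$ into $7D$ equal intervals. Except with probability $7De^{-2L}\le1/d$, each interval contains an angle $\theta$ for which $\lambda(\theta)$ is an entry of $A$. We work on this event.

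After $k\le D$ iterations, $v-Az_k=P(A)v$ for a polynomial $P$ of degree at most $D$ with $P(0)=1$. Write $\|P\|=\max_{[a,b]}|P|$. Bernstein's inequality bounds the derivative of $\theta\mapsto P(\lambda(\theta))$ by $D\|P\|$. Since $v$ is a sign vector,
$$\|v-Az_k\|_\infty=\max_j|P(A_{jj})|\ge(1-\pi/7)\|P\|\ge\|P\|/2.$$
The extremal property of Chebyshev polynomials gives, for $D\ge2$,
$$1=P(0)\le\|P\|\cosh\Big(D\log\frac{D+1}{D-1}\Big)\le\|P\|\cosh(\log9)<5\|P\|.$$
The residual therefore exceeds $1/10$ for every $k\le D$, so $N_\tau(A,v)\ge D+1$.

Finally, dilate the model so that its coordinates have unit variance. This multiplies $A$ by a scalar and changes neither $\rho$ nor the CG residuals. ∎
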